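\documentclass{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\D}{\mathcal{D}}

\title{Uniform consistency of chi-squared tests of homogeneity with arbitrary cells and weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

key words: test of homogeneity, chi-squared test, permutation test, uniform consistency.

\begin{abstract}
We describe all uniformly consistent sets of alternatives for the permutation chi-squared test of homogeneity of two samples of equal size. The number of cells, their lengths and their weights are arbitrary. The only assumption is that two observations from different samples rarely fall into one cell, and a randomized version of the test needs no assumption at all. The criterion is stated through two truncated sums, which also determine when the type II error probability tends to zero at every level. For an arbitrary ratio of sample sizes we find the asymptotics of the type II error probability with up to $o(n^2)$ cells of comparable weight. With order $n^2$ cells, one extra observation in one sample can destroy consistency.
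\end{abstract}

\section{Introduction}

In the goodness-of-fit problem it is known which sets of alternatives are detected by chi-squared tests with a growing number of cells \cite{er97,er20}. We study the same question for two samples.

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_l$, $l=l_n\ge n$, be independent i.i.d.\ samples on $[0,1]$ with distribution functions $F$ and $G$. The hypothesis is $\mathbb{H}_0: F=G$. The interval is split into cells $I_1,\ldots,I_m$ of lengths $p_j$, and the cells receive weights $w_j>0$. Let $r_j$ and $s_j$ be the probabilities of $I_j$ under $F$ and $G$. Chi-squared statistics are the empirical versions of the functional
\[
T_n(F-G)=n\sum_{j=1}^m w_j(r_j-s_j)^2 .
\]

Write $\beta(K_n,F,G)$ for the type II error probability of a test $K_n$ of level $\alpha\in(0,1)$. A sequence of sets $\Psi_n$ of pairs $(F,G)$ is \emph{uniformly consistent} for $K_n$ if
\[
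\limsup_{n\to\infty}\ \sup_{(F,G)\in\Psi_n}\beta(K_n,F,G)<1-\alpha .
\]
We call it \emph{strongly consistent} if this upper limit is zero for every $\alpha\in(0,1)$.

Ermakov \cite{er21} considered this problem under the conditions
\begin{equation}\label{old}
l\asymp n,\quad m\to\infty,\quad m=o(n),\quad p_j\asymp m^{-1},\quad w_j\asymp p_j^{-1},\quad \|dF/dx\|\le C .
\end{equation}
His criterion of uniform consistency is that $m^{-1/2}T_n(F-G)$ stays away from zero on $\Psi_n$. It is derived from a normal approximation.

The closest other results can be stated through the signal-to-noise ratio
\[
\rho_n(F,G)=T_n(F-G)\Big(\sum_{j=1}^m w_j^2(r_j+s_j)^2\Big)^{-1/2}.
\]
Plunkett and Park \cite{pp} found the normal asymptotics of the power for equal weights. They assume that $l\asymp n$, that $n\sum(r_j+s_j)^2\ge c$, and that no cell dominates the variance. Cai, Ke and Turner \cite{ckt} allow unbalanced and sparser samples. Under conditions ensuring asymptotic normality they show that the power tends to one if $\rho_n\to\infty$. Kim, Balakrishnan and Wasserman \cite{kbw}, following \cite{cdvv}, show without a limit theorem that the permutation test has a prescribed power once $\rho_n$ exceeds a large constant. The lower bounds in \cite{ckt,cdvv,kbw} are minimax bounds, so they do not decide whether a given sequence of alternatives is detected.

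Our purpose is a necessary and sufficient condition free of the restrictions (\ref{old}). In this generality the statistic can have normal, chi-squared and Poisson components on many different scales, and $\rho_n$ no longer gives the answer: the power may tend to one while $\rho_n\to0$. We show that both kinds of consistency are governed by one functional $R_n$, built from truncated weights in the manner of the three-series theorem. This is the content of Theorems \ref{th1} and \ref{th2}, our main results. Theorems \ref{th3} and \ref{th4} show how far the criterion survives if all observations of two unequal samples are used.

Several ingredients are known in other settings. Weighted chi-squared approximations like that of Theorem \ref{th3} appear for tests on high-dimensional means in \cite{wang,wx}. For goodness-of-fit, bias in sparse tables was pointed out in \cite{hab}, and Poisson limits are studied in \cite{kim}. A loss of power after enlarging one of two samples was observed numerically in \cite{bw}. In the proofs we use a coupling of permutations with independent labels in the spirit of \cite{haj,cr}, Hoeffding's two independent relabellings \cite{hoe}, and Lindeberg's method for multilinear forms \cite{rot}. We also use Esseen's method for concentration functions \cite{ess} and, as in \cite{ctv}, a reduction of a quadratic form to a bilinear one.

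Positive constants are written $c$, $C$ and may change from line to line. The relation $x_n\asymp y_n$ means $c\le x_n/y_n\le C$. The $\mathbb{L}_2$-norm is $\|\cdot\|$, the integer part of $x$ is $[x]$, and $\Phi$ is the standard normal distribution function. Cells, weights and distributions may all depend on $n$, and this index is usually dropped.

\section{Main results}

\subsection{Setup}

Put $a=n/l\le1$. Give each $X$-observation the label $\xi_i=1$ and each $Y$-observation the label $\xi_i=-a$. Let $H_j$ be the sum of $\xi_i\xi_k$ over ordered pairs of distinct observations lying in $I_j$. The test statistic is
\[
S=\sum_{j=1}^m w_jH_j=n\Big(T_n(\hat F_n-\hat G_l)-\sum_{j=1}^m w_j(\hat r_j+a\hat s_j)\Big),
\]
where hats denote empirical versions. Thus $S/n$ is the chi-squared statistic without its diagonal terms, as in \cite{pp}. Under (\ref{old}) it agrees, up to a bounded term, with the diagonal-free statistic $T_{3n}$ of \cite{er21}.

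Let $S'$ be the value of $S$ after a uniform random permutation of the labels. Let $U$ be an independent uniform variable on $[0,1]$, and let $\D$ denote the data. Define the $p$-value and the test by
\begin{equation}\label{pval}
\pi=\Pb(S'>S\mid\D)+U\,\Pb(S'=S\mid\D),\qquad K_n=\mathbf{1}_{\{\pi\le\alpha\}} .
\end{equation}
The type I error probability of $K_n$ is exactly $\alpha$ for every $F=G$. If $l=n$, the diagonal terms do not change under permutations. Then $K_n$ is also the permutation test based on $T_n(\hat F_n-\hat G_l)$ itself.

For $h>0$ introduce the truncated weights $u_j(h)=\min\{1,w_j/h\}$ and the sums
\[
M(h)=n^2\sum_{j=1}^m u_j(h)(r_j-s_j)^2,\qquad W(h)=4n^2\sum_{j=1}^m u_j^2(h)\,r_js_j .
\]
With $1/0=\infty$, put
\begin{equation}\label{R}
R_n(F,G)=\sup_{h>0}\ \min\{M(h),\,1/W(h)\}.
\end{equation}

\begin{lemma}\label{lrho}
For any sequence of alternatives, $\liminf\rho_n>0$ implies $\liminf R_n>0$, and $\rho_n\to\infty$ implies $R_n\to\infty$. If $\max_j w_j\le C\min_j w_j$, both converse implications hold.
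\end{lemma}

For general weights the converse implications fail, see Subsection \ref{sdens}.

\subsection{Tests $K_n$ for samples of equal size}

We make one assumption:
\begin{equation}\label{A1}
\sup_{(F,G)\in\Psi_n}\ \sum_{j=1}^m r_js_j\to0 .
\end{equation}
It holds whenever $\max_j r_j\to0$ uniformly on $\Psi_n$, whatever $G$ is. In particular it follows from (\ref{old}), which gives $r_j\le Cm^{-1/2}$.

\begin{theorem}\label{th1}
Let $l=n$ and assume (\ref{A1}). For arbitrary cells, arbitrary weights and any $\alpha\in(0,1)$ the following hold.
\begin{enumerate}
\item[(i)] $\limsup_n\sup_{\Psi_n}\beta(K_n,F,G)\le1-\alpha$. If $\sup_{\Psi_n}R_n\to0$, then $\beta(K_n,F,G)\to1-\alpha$ uniformly on $\Psi_n$.
\item[(ii)] The sets $\Psi_n$ are uniformly consistent if and only if
\[
\liminf_{n\to\infty}\ \inf_{(F,G)\in\Psi_n}R_n(F,G)>0 .
\]
\item[(iii)] The sets $\Psi_n$ are strongly consistent if and only if $\inf_{\Psi_n}R_n\to\infty$.
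\end{enumerate}
\end{theorem}

If $l>n$, the theorem applies to the test based on the first $n$ observations of each sample.

Condition (\ref{A1}) cannot simply be dropped. Take two cells of equal weight, with $r_2=0$ and $s_2=n^{-3/4}$. Then $\rho_n\to0$, and so $R_n\to0$ by Lemma \ref{lrho}. But $\pi\le2^{1-N}$, where $N$ is the number of observations in $I_2$, and hence the power tends to one.

\subsection{Randomized tests $\tilde K_n$}

A small randomization removes the last assumption. Let $\nu_1,\nu_2$ be independent Poisson variables with mean $n-n^{2/3}$. If one of them exceeds $n$, the test $\tilde K_n$ accepts the hypothesis. Otherwise it computes $S$ from $X_1,\ldots,X_{\nu_1}$ and $Y_1,\ldots,Y_{\nu_2}$ with labels $1$ and $-1$. It computes $S'$ with independent symmetric random signs as labels, and applies the rule (\ref{pval}).

\begin{theorem}\label{th2}
The type I error probability of $\tilde K_n$ is at most $\alpha$ and tends to $\alpha$ uniformly in $F=G$. Statements (i)--(iii) of Theorem \ref{th1} hold for $\tilde K_n$ for all $l\ge n$, all cells, all weights and all sets $\Psi_n$.
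\end{theorem}

\subsection{Tests $K_n$ for samples of unequal size}

Put
\[
d_j=n(r_j-s_j),\qquad \lambda_j=n(r_j+s_j),\qquad v_j=\frac{1+a}{2}\lambda_j,\qquad \sigma^2=2\sum_{j=1}^m w_j^2v_j^2 .
\]
With independent standard normal $\zeta_j$, define
\[
Q_0=\sum_{j=1}^m w_jv_j(\zeta_j^2-1),\qquad Q_1=\sum_{j=1}^m w_j\big((v_j^{1/2}\zeta_j+d_j)^2-v_j\big),
\]
and define $q_\alpha$ by $\Pb(Q_0>q_\alpha)=\alpha$. Consider the condition
\begin{equation}\label{A2}
\sup_{(F,G)\in\Psi_n}\ \sigma^{-1}\max_j w_j\to0 .
\end{equation}
Since $\sum\lambda_j^2\ge4n^2/m$, it holds for all $\Psi_n$ if $\max w_j\le C\min w_j$ and $m=o(n^2)$.

\begin{theorem}\label{th3}
Let $l\ge n$ be arbitrary and assume (\ref{A1}) and (\ref{A2}). Then, uniformly on $\Psi_n$,
\begin{equation}\label{beta}
\beta(K_n,F,G)=\Pb(Q_1\le q_\alpha)+o(1).
\end{equation}
The sets $\Psi_n$ are uniformly consistent if and only if $\liminf_n\inf_{\Psi_n}\rho_n>0$. They are strongly consistent if and only if $\inf_{\Psi_n}\rho_n\to\infty$.

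If also $\max_jw_jv_j=o(\sigma)$ uniformly on $\Psi_n$, then, with $\Phi(x_\alpha)=1-\alpha$,
\begin{equation}\label{normal}
\beta(K_n,F,G)=\Phi\Big(x_\alpha-\frac{\sqrt2}{1+a}\,\rho_n(F,G)\Big)+o(1).
\end{equation}
\end{theorem}

The form (\ref{beta}) is needed even under (\ref{old}). Take equal cells and weights, and let $F=G$ have the density $1-m^{-1/2}+m^{1/2}\mathbf{1}_{I_1}$, whose norm is bounded. By Lemmas \ref{lcomp} and \ref{lapp} below, $S/\sigma$ converges in law to $(\zeta_1^2-1)/2+\zeta_2/\sqrt2$. So the normal critical values of \cite{er21} require an additional condition, such as the condition $\sup dF/dx=o(m^{1/2})$ that is also discussed there.

The next theorem shows that $m=o(n^2)$ cannot be weakened to $m=O(n^2)$ when $l>n$.

\begin{theorem}\label{th4}
Let $l>n$, $n/(n+l)\to\gamma\in(0,1/2]$ and $\alpha<\gamma^2$. Let $F$ and $G$ be uniform on $[0,1]$ and $[0,1/2]$. Take $m=2[Ln^2]$ cells of equal length and weight. If the constant $L$ is large enough, then (\ref{A1}) holds and $R_n\asymp\rho_n\asymp1$, but
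\[
\liminf_{n\to\infty}\beta(K_n,F,G)>1-\alpha .
\]
\end{theorem}

Thus, for $\alpha<1/4$, this alternative is consistent if $l=n$, while for $l=n+1$ the power falls below the level. We do not describe the consistent sets of $K_n$ when $l>n$ and (\ref{A2}) fails. In that case one can equalize the samples and use Theorem \ref{th1} or Theorem \ref{th2}.

\subsection{Alternatives defined in terms of densities}\label{sdens}

Let $F$ and $G$ have densities $f$ and $g$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on each cell. If $p_j\asymp m^{-1}$ and $w_j\asymp p_j^{-1}$, then
\[
T_n(F-G)\asymp n\|\Pi(f-g)\|^2,\qquad \rho_n\asymp\frac{n\,\|\Pi(f-g)\|^2}{m^{1/2}\,\|\Pi(f+g)\|}.
\]
If $\|f\|\le C$, then $\|\Pi(f+g)\|\asymp1+\|\Pi(f-g)\|$. Hence $\rho_n\asymp\min\{m^{-1/2}T_n,(nT_n/m)^{1/2}\}$. Lemma \ref{lrho} and Theorems \ref{th1} and \ref{th3} now give the following extension of the criterion of \cite{er21}.

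\begin{corollary}
Let $m\to\infty$, $p_j\asymp m^{-1}$, $w_j\asymp p_j^{-1}$, and let $\|f\|\le C$ on $\Psi_n$. Suppose that $l=n$, or that $m=o(n^2)$ and $l\ge n$ is arbitrary. Then the sets $\Psi_n$ are uniformly consistent for $K_n$ if and only if
\[
\liminf_{n\to\infty}\ \inf_{\Psi_n}\ \frac{T_n(F-G)}{m^{1/2}+m/n}>0 .
\]
They are strongly consistent if and only if this lower limit is infinite.
\end{corollary}

For unequal cells the truncation in (\ref{R}) matters. Split $[0,1/2]$ into $k$ equal cells, where $k\to\infty$ and $k\le n$, and split the other half into $n^3$ equal cells. Let $w_j=1/p_j$ and $c\le f,g\le C$. Then $\rho_n=O(n^{-1/2})$ for all such alternatives. However, the short cells contribute only $O(1/n)$ to $M(h)$ and $W(h)$. Apply Theorem \ref{th1}, and apply the proof of Lemma \ref{lrho} to the long cells. We find that uniform consistency holds exactly when $nk^{-1/2}\|\mathbf{1}_{[0,1/2]}\Pi(f-g)\|^2$ stays away from zero, and strong consistency exactly when it tends to infinity.

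\section{Proof of Theorems}

It is enough to consider sequences $(F_n,G_n)\in\Psi_n$. All statements below also hold along subsequences, and we pass to subsequences freely. We first study samples of Poisson size, for which the cells are independent, and then transfer the results to fixed sizes.

\subsection{Poisson samples and estimates of moments}

Cells with $\lambda_j=0$ are discarded. Write
\[
M_*=\sum_jw_jd_j^2,\qquad V_*=\sum_jw_j^2\lambda_j^2,\qquad \bar w=\max_jw_j,\qquad V(h)=\sum_ju_j^2(h)\lambda_j^2 .
\]
Then $\rho_n=M_*V_*^{-1/2}$ and $\sigma^2\asymp V_*$. Since $\lambda_j^2=d_j^2+4n^2r_js_j$,
\begin{equation}\label{VW}
W(h)\le V(h)\le M(h)+W(h).
\end{equation}
The functions $M$ and $W$ are continuous and nonincreasing, and they vanish at infinity. For $h\le\min w_j$ we have $M(h)=\sum d_j^2$ and $M(h)+W(h)=\sum\lambda_j^2$. Multiplying all weights by one number changes neither the tests nor $R_n$ and $\rho_n$.

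Extend both samples to infinite sequences. Let $\nu_1,\nu_2$ now be independent Poisson variables with means $n$ and $l$. The \emph{Poisson sample} consists of $X_1,\ldots,X_{\nu_1},Y_1,\ldots,Y_{\nu_2}$, and the \emph{fixed sample} is the original one. From now on $\D$ is generated by all observations and by $\nu_1,\nu_2$.

Attach to all observations i.i.d.\ variables $\varepsilon_i$, independent of $\D$, equal to $1$ with probability $a/(1+a)$ and to $-a$ otherwise. They have mean $0$ and variance $a$. We use four label vectors, each equal to zero outside its sample.
\begin{itemize}
\item $\xi$ and $\tilde\xi$ are the true labels on the fixed sample and on the Poisson sample.
\item $\tilde\xi'$ is the restriction of $\varepsilon$ to the Poisson sample.
\item $\xi'$ is obtained from the restriction of $\varepsilon$ to the fixed sample. We switch a uniformly chosen set of labels of the kind in excess, so that exactly $n$ labels equal $1$.
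\end{itemize}
By symmetry, $\xi'$ is a uniform permutation of $\xi$, independent of $\D$. The number of switches is $O_P(\sqrt n)$.

The four vectors give statistics $S,\tilde S,\tilde S',S'$, with cell terms $H_j,\tilde H_j,\tilde H_j',H_j'$. A subscript $A$, as in $S_A$, restricts the sum to a set $A$ of cells. Define $\tilde\pi$ by (\ref{pval}) from $\tilde S$, $\tilde S'$ and the same $U$. Then
\begin{equation}\label{sign}
\E|\pi-\tilde\pi|\le\Pb\big(\operatorname{sgn}(S'-S)\ne\operatorname{sgn}(\tilde S'-\tilde S)\big).
\end{equation}
The joint law of $\tilde S,\tilde S',\tilde\pi$ depends only on $a$ and on the array $(w_j,\lambda_j,d_j)$. Our statements about the Poisson sample hold for any sequence of finite arrays with $|d_j|\le\lambda_j$. In particular they apply to subsets of cells.

Consider a Poisson number of i.i.d.\ labels whose sum has mean $\mu$ and variance $v$. The sum of their products over ordered pairs has mean $\mu^2$ and variance $2v^2+4v\mu^2$. For $\tilde H_j$ we have $\mu=d_j$ and $v=n(r_j+as_j)$. For $\tilde H_j'$ we have $\mu=0$ and $v=n(ar_j+s_j)$. In both cases
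\begin{equation}\label{vv}
v\le\lambda_j,\qquad |v-v_j|\le|d_j|/2 .
\end{equation}
As $w_j\lambda_j\le V_*^{1/2}$, we obtain
\begin{equation}\label{mom}
\E\tilde S=M_*,\quad \Var\,\tilde S\le2V_*+4V_*^{1/2}M_*,\quad \E\tilde S'=0,\quad \Var\,\tilde S'\le2V_* .
\end{equation}

Let $N_j$ be the number of points of the Poisson sample in $I_j$, and let $N=(N_j)$. If $l=n$, then $N_j$ has mean $\lambda_j$, and
\begin{equation}\label{empty}
\Pb(N_j\le1\text{ for all }j\in A)=\prod_{j\in A}e^{-\lambda_j}(1+\lambda_j)\ge\exp\Big\{-\frac12\sum_{j\in A}\lambda_j^2\Big\}.
\end{equation}
On this event $\tilde S_A=\tilde S_A'=0$.

\subsection{Comparison of the fixed and the Poisson samples}

Put $\kappa_n=(n^{-1}+\sum r_js_j)^{1/4}$. Under (\ref{A1}) we have $\kappa_n\to0$.

\begin{lemma}\label{lcomp}
For any nonnegative weights and any $l\ge n$,
\[
|S-\tilde S|+|S'-\tilde S'|=O_P\big(\kappa_n(M_*+V_*^{1/2})\big).
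\]
If $l=n$ and $\sum_{j\in A}\lambda_j^2=o(\sqrt n)$, then $S_A=\tilde S_A$ and $S_A'=\tilde S_A'$ with probability tending to one.
\end{lemma}

\begin{proof}
On $\mathbb{R}^m$ put $\langle x,x'\rangle=\sum w_jx_jx_j'$ and $\|x\|_w^2=\langle x,x\rangle$. Let $e_i$ be the vector of cell indicators of the $i$th observation. Its mean $P_i$ is $r=(r_j)$ or $s=(s_j)$. For finitely supported real vectors $y,z$ put
\[
\Lambda(y,z)=\sum_{i\ne k}y_iz_k\langle e_i,e_k\rangle,\qquad \mu(y)=\sum_iy_iP_i .
\]
Put also $\tau=V_*^{1/2}/n$ and $\|y\|_*=\|\mu(y)\|_w+\tau^{1/2}|y|$, where $|y|$ is the Euclidean norm. Since $P_{ij}\le\lambda_j/n$, we have $w_jP_{ij}\le\tau$, and
\[
\|P_i\|_w^2\le\tau,\qquad \Var\langle e_i,x\rangle\le\tau\|x\|_w^2,\qquad \E\langle e_i,e_k\rangle^2\le\tau^2\quad(i\ne k).
\]
Substitute $e_i=P_i+(e_i-P_i)$ in $\Lambda(y,z)$.
\begin{itemize}
\item The constant term is $\langle\mu(y),\mu(z)\rangle-\sum y_iz_i\|P_i\|_w^2$. Its absolute value is at most $\|y\|_*\|z\|_*$.
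\item The linear term $\sum_iy_i\langle e_i-P_i,\mu(z)-z_iP_i\rangle$ has variance at most $\tau|y|^2\|z\|_*^2$. The other linear term is symmetric to it.
\item The quadratic term is a sum of uncorrelated terms over pairs $i<k$. Its variance is at most $2\tau^2|y|^2|z|^2$.
\end{itemize}
Hence
\begin{equation}\label{bil}
\E\Lambda^2(y,z)\le C\|y\|_*^2\|z\|_*^2 .
\end{equation}

Let $y$ be one of the vectors $\xi-\tilde\xi$, $\xi'$, $\tilde\xi'$. Because $al=n$, the sum of its coordinates over the $X$-observations is $O_P(\sqrt n)$, and so is the sum over the $Y$-observations. Therefore $\|\mu(y)\|_w^2=O_P(n\|r+s\|_w^2)$. Using $4nr_js_j\le2\lambda_j(r_js_j)^{1/2}$, we get
\[
n\|r+s\|_w^2=\frac{M_*}{n}+4n\sum_jw_jr_js_j\le\frac{M_*}{n}+2V_*^{1/2}\Big(\sum_jr_js_j\Big)^{1/2}\le C\kappa_n^2(M_*+V_*^{1/2}).
\]
Next, $|\xi-\tilde\xi|^2+|\xi'-\tilde\xi'|^2=O_P(\sqrt n+a\sqrt l)=O_P(\sqrt n)$. Also $|\xi|^2=|\xi'|^2\le2n$ and $\|\mu(\xi)\|_w^2=M_*$. Consequently
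\begin{gather*}
\|\xi-\tilde\xi\|_*^2+\|\xi'-\tilde\xi'\|_*^2=O_P\big(\kappa_n^2(M_*+V_*^{1/2})\big),\\
\|\xi+\tilde\xi\|_*^2+\|\xi'+\tilde\xi'\|_*^2=O_P\big(M_*+V_*^{1/2}\big).
\end{gather*}
We have $S-\tilde S=\Lambda(\xi-\tilde\xi,\xi+\tilde\xi)$, and the same identity holds with primes. The labels are independent of the observations. So (\ref{bil}), applied conditionally on the labels, gives the first claim.

Now let $l=n$. There are $O_P(\sqrt n)$ indices at which $\xi\ne\tilde\xi$ or $\xi'\ne\tilde\xi'$, and $O_P(n)$ indices are used in all. Two given observations share a cell of $A$ with probability at most $n^{-2}\sum_A\lambda_j^2=o(n^{-3/2})$. So, with probability tending to one, no changed label enters any term of the sums over $A$.
\end{proof}

\subsection{Gaussian approximation. Proof of Theorem \ref{th3}}

We shall use Esseen's inequality \cite{ess}: for every random variable $Z$ and every $\delta>0$,
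\begin{equation}\label{ess}
\sup_x\Pb(|Z-x|\le\delta)\le C\delta\int_{|t|\le1/\delta}|\E e^{itZ}|\,dt .
\end{equation}
A noncentral chi-squared variable has the law of the central one plus an independent nonnegative variable, by its Poisson mixture representation. Hence $Q_1$ has the law of $Q_0+J$, where $J\ge0$ is independent of $Q_0$. Comparing moments gives
\begin{equation}\label{J}
\E J=M_*,\qquad \Var\,J=4\sum_jw_j^2v_jd_j^2\le4M_*\max_jw_jv_j\le4\sigma M_* .
\end{equation}

\begin{lemma}\label{lgauss}
For $x<y$ and $t>0$,
\begin{gather}
\Pb(x\le Q_i\le y)\le C\big((y-x)/\sigma\big)^{1/2},\qquad i=0,1,\label{conc}\\
\Pb(Q_0\le x)\,\Pb(Q_0\ge y)\le\frac{4\sigma^2}{(y-x)^2}\,\Pb(x<Q_0<y)^{1/2},\label{gap}\\
\Pb(Q_0>t\sigma)\ge c(t)>0 .\label{tail}
\end{gather}
Moreover, $0\le\Pb(Q_1>q_\alpha)-\alpha\le C(M_*/\sigma)^{1/2}$. If $M_*\ge t\sigma$, this difference is at least $c(\alpha,t)>0$.
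\end{lemma}

\begin{proof}
Put $c_j=w_jv_j$. Then
\[
|\E e^{itQ_0}|=\prod_j(1+4c_j^2t^2)^{-1/4}\le(1+2\sigma^2t^2)^{-1/4}.
\]
So (\ref{ess}) gives (\ref{conc}) for $Q_0$, and therefore for $Q_0+J$.

Let $\psi$ equal $0$ to the left of $x$, equal $1$ to the right of $y$, and be linear in between. The left side of (\ref{gap}) is at most $\Var\,\psi(Q_0)$. By the Gaussian Poincar\'e inequality this variance is at most
\[
(y-x)^{-2}\,\E\Big[\mathbf{1}_{\{x<Q_0<y\}}\,4\sum_jc_j^2\zeta_j^2\Big].
\]
The Cauchy--Schwarz inequality gives (\ref{gap}).

For (\ref{tail}), put $\mu_j^2=kc_j/\sigma$. The form $\sum c_j((\zeta_j+\mu_j)^2-1)$ has mean $k\sigma/2$ and variance at most $(1+2k)\sigma^2$. For large $k=k(t)$ it exceeds $t\sigma$ with probability at least $1/2$. The density of the law of $(|\zeta_j+\mu_j|)_j$ with respect to that of $(|\zeta_j|)_j$ has second moment $\prod\cosh(\mu_j^2)\le e^{k^2/4}$. Hence $1/4\le e^{k^2/4}\,\Pb(Q_0>t\sigma)$.

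Finally, $\Pb(Q_1>q_\alpha)-\alpha=\Pb(q_\alpha-J<Q_0\le q_\alpha)$. The upper bound follows from (\ref{conc}) and Jensen's inequality. For the lower bound put $p=\Pb(q_\alpha-M_*/2<Q_0<q_\alpha)$. By (\ref{J}) and the Paley--Zygmund inequality, the difference is at least
\[
p\,\Pb(J\ge M_*/2)\ge\frac{p\,t}{4(t+4)} .
\]
By (\ref{gap}), $(1-\alpha-p)\alpha\le16t^{-2}p^{1/2}$, which bounds $p$ from below.
\end{proof}

\begin{lemma}\label{lapp}
Let $\bar w\to0$ and $M_*+V_*=O(1)$. Then the L\'evy distance between the laws of $\tilde S$ and $Q_1$ tends to zero. The L\'evy distance between the conditional law of $\tilde S'$ given $\D$ and the law of $Q_0$ tends to zero in probability. If also $\liminf V_*>0$ and $\alpha_n\to\alpha\in(0,1)$, then
\begin{equation}\label{pow}
\Pb(\tilde\pi\le\alpha_n)=\Pb(Q_1>q_\alpha)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix a cell $j$. Let its Poisson points carry i.i.d.\ marks $\omega_i$ in $[-1,1]$ or in $[-1,1]^2$. Suppose the sum of the marks has mean $\mu$ and covariance $\Sigma$, with $|\mu|\le|d_j|$ and $\operatorname{tr}\Sigma\le2\lambda_j$. Let $\Gamma$ be normal with the same mean and covariance. For a symmetric matrix $T$ with operator norm $|T|$, we claim that
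\begin{equation}\label{lind}
\Big|\E e^{i\sum_{k\ne k'}\omega_k^\top T\omega_{k'}}-\E e^{i(\Gamma^\top T\Gamma-\operatorname{tr}T\Sigma)}\Big|\le C|T|^3\lambda_j\big(|d_j|^3+\lambda_j^{3/2}+\lambda_j\big).
\end{equation}

Distribute the points at random into $L$ blocks, with sums of marks $\Delta_1,\ldots,\Delta_L$. These sums are i.i.d.\ with mean $\mu/L$ and covariance $\Sigma/L$. Let $\Gamma_1,\ldots,\Gamma_L$ be i.i.d.\ normal with the same moments. As $L\to\infty$, the forms $\sum_{k\ne k'}\Delta_k^\top T\Delta_{k'}$ and $\sum_{k\ne k'}\Gamma_k^\top T\Gamma_{k'}$ converge in law to the two variables in (\ref{lind}).

Replace $\Delta_k$ by $\Gamma_k$, one block at a time. The form depends on $\Delta_k$ only through the term $2\Delta_k^\top TZ_k$, where $Z_k$ is the sum of the other blocks. By Taylor's formula, one replacement changes the characteristic function by at most
\[
C|T|^3(\E|\Delta_k|^3+\E|\Gamma_k|^3)\,\E|Z_k|^3 .
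\]
As $L\to\infty$, we have $L\,\E|\Gamma_1|^3\to0$ and $L\,\E|\Delta_1|^3\to\E\sum_i|\omega_i|^3\le C\lambda_j$. Rosenthal's inequality gives $\E|Z_k|^3\le C(|d_j|^3+\lambda_j^{3/2}+\lambda_j)$ for all $k$ when $L$ is large. This proves (\ref{lind}).

Let $\tilde S''$ be computed like $\tilde S'$ from an independent copy $\varepsilon''$ of $\varepsilon$. We apply (\ref{lind}) three times: to the true labels and to the marks $\varepsilon_i$ with $T=tw_j$, and to the marks $(\varepsilon_i,\varepsilon_i'')$ with $T=tw_j\operatorname{diag}(1,-1)$. In the last case $\Sigma$ is diagonal. The cells are independent, so the errors add. Their sum is at most
\[
C|t|^3\big(\bar w^{1/2}V_*^{1/2}M_*^{3/2}+\bar w^{1/2}V_*^{5/4}+\bar wV_*\big)\to0 .
\]
By (\ref{vv}), replacing the variances in the Gaussian forms by $v_j$ causes a mean square error of at most
\[
C\sum_jw_j^2(d_j^2+|d_j|^3)\le C(\bar wM_*+\bar w^{1/2}M_*^{3/2})\to0 .
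\]
Let $\varphi_i$ be the characteristic function of $Q_i$. We have shown that, for each $t$,
\begin{gather*}
\E e^{it\tilde S}=\varphi_1(t)+o(1),\qquad \E e^{it\tilde S'}=\varphi_0(t)+o(1),\\
\E e^{it(\tilde S'-\tilde S'')}=|\varphi_0(t)|^2+o(1).
\end{gather*}
The last two relations give $\E|\E(e^{it\tilde S'}\mid\D)-\varphi_0(t)|^2\to0$. The laws of $Q_0$ and $Q_1$ are tight. Passing to subsequences on which they converge, we get both claims on L\'evy distances.

If $\liminf V_*>0$, then by (\ref{conc}) both approximations hold in the uniform distance between distribution functions. So $\tilde\pi=\Pb(Q_0>x)|_{x=\tilde S}+o_P(1)$. By (\ref{gap}), $q_{\alpha_n'}-q_\alpha\to0$ whenever $\alpha_n'\to\alpha$. Together with (\ref{conc}) for $Q_1$, this gives (\ref{pow}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Scale the weights so that $V_*=1$. Then $\bar w\to0$ and $M_*=\rho_n$.

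If $\rho_n\to\infty$, then (\ref{mom}) and Lemma \ref{lcomp} give $S/M_*\to1$ and $S'/M_*\to0$ in probability. So the left side of (\ref{beta}) tends to zero. By (\ref{J}), so does the right side.

If $\rho_n$ is bounded, then $S-\tilde S$ and $S'-\tilde S'$ are $o_P(1)$. By Lemma \ref{lapp} and (\ref{conc}), $\Pb(|\tilde S'-\tilde S|\le\delta)\le C\delta^{1/2}+o(1)$ for every $\delta>0$. So (\ref{sign}) gives $\pi-\tilde\pi=o_P(1)$, and (\ref{pow}) gives (\ref{beta}).

The criterion of uniform consistency follows from the last part of Lemma \ref{lgauss}. If $\rho_n$ is bounded, then $\Pb(Q_1\le t\sigma)\ge1/2$ for some fixed $t$. By (\ref{tail}), $q_\alpha\ge t\sigma$ for small $\alpha$, so strong consistency fails. Finally, let $\max w_jv_j=o(\sigma)$. Then $Q_0/\sigma$ is asymptotically standard normal, and for bounded $\rho_n$ we have $J=M_*+o_P(\sigma)$ by (\ref{J}). This gives (\ref{normal}).
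\end{proof}

\subsection{Concentration function of $\tilde S'$}

In this subsection and the next two we take $l=n$, so the labels are $\pm1$.

\begin{lemma}\label{lanti}
If $h=h_n$ satisfies $V(h)\to\infty$, then $\Pb(|\tilde S'-z_n|\le h)\to0$ for any $\D$-measurable $z_n$.
\end{lemma}

\begin{proof}
Scale the weights so that $h=1$. With $\tilde S''$ as above, conditional independence gives
\[
\Pb(|\tilde S'-z_n|\le1)^2\le\Pb(|\tilde S'-\tilde S''|\le2).
\]
Let $D_j^\pm$ be the sum of $(\varepsilon_i\pm\varepsilon_i'')/2$ over the Poisson points of $I_j$. Then $\tilde S'-\tilde S''=4\sum w_jD_j^+D_j^-$. By Poisson thinning all the $D_j^\pm$ are independent. Each is a sum of a Poisson$(\lambda_j/2)$ number of symmetric signs.

Condition on all $D_j^-$, and put $x_j=w_jD_j^-$, $Z_j=\lambda_j\min\{1,x_j^2\}$ and $Z=\sum Z_j$. If $Z>0$, Jensen's inequality bounds the conditional characteristic function of $\sum x_jD_j^+$:
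\[
\exp\Big\{-\sum_j\frac{\lambda_j}{2}(1-\cos tx_j)\Big\}\le\sum_{j:\,x_j\ne0}\frac{Z_j}{Z}\exp\Big\{-\frac Z2\,\frac{1-\cos tx_j}{\min\{1,x_j^2\}}\Big\}.
\]
The integral over $|t|\le1$ of each exponential on the right is at most $CZ^{-1/2}$. For $|x_j|\le1$ this follows from $1-\cos tx_j\ge t^2x_j^2/3$, and for $|x_j|>1$ from periodicity. By (\ref{ess}), it remains to show that $Z\to\infty$ in probability.

Suppose first that $u_j\lambda_j\to\infty$ for some $j=j_n$. Then $\lambda_j\to\infty$, and $(2/\lambda_j)^{1/2}D_j^-$ is asymptotically standard normal. So $Z_j\ge\min\{\lambda_j,\,u_j^2\lambda_j(D_j^-)^2\}\to\infty$ in probability.

Otherwise we may assume $\max_ju_j\lambda_j\le C$. As $u_j\le1$, both $u_j^{-2}$ and $(\lambda_ju_j^2)^{-1}$ are at least $c(1+\lambda_j)$. Hence
\[
\min\{1,Z_j\}\ge c\lambda_ju_j^2\min\{(D_j^-)^2,1+\lambda_j\}.
\]
The second and fourth moments of $D_j^-$ are $\lambda_j/2$ and $\lambda_j/2+3\lambda_j^2/4$. Since $\min\{x,y\}\ge x-x^2/(4y)$, the last minimum has mean at least $\lambda_j/4$. Therefore
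\[
\E e^{-Z}\le\prod_j\big(1-\tfrac12\E\min\{1,Z_j\}\big)\le e^{-cV(1)}\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

We prove four statements about the Poisson sample. In them $\alpha_n\to\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $R_n\to0$, then $\Pb(\tilde\pi\le\alpha_n)\to\alpha$.
\item[(b)] If $\liminf R_n>0$, then $\liminf\Pb(\tilde\pi\le\alpha_n)>\alpha$.
\item[(c)] If $R_n\to\infty$, then $\Pb(\tilde S'\ge\tilde S)\to0$.
\item[(d)] If $R_n$ is bounded, then $\liminf\Pb(\tilde S'\ge\tilde S)>0$.
\end{enumerate}
Applied along subsequences, (a) and (b) give (i) and (ii). Since
\[
\tfrac12\Pb(\tilde S'\ge\tilde S)\le\E\tilde\pi\le\Pb(\tilde S'\ge\tilde S),
\]
(c) and (d) give (iii).

The test $\tilde K_n$ is the Poisson test with $n-n^{2/3}$ in place of $n$, except that it accepts on an event of vanishing probability. This change of $n$ multiplies $R_n$ by $1+o(1)$. Under the hypothesis $\tilde\pi$ is uniform. So Theorem \ref{th2} follows from (a)--(d).

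\medskip
\noindent\emph{Monotonicity.} Put $\theta_j=d_j/\lambda_j$. Given $N$, we have $\tilde H_j=D_j^2-N_j$, where $D_j$ is a sum of $N_j$ independent signs with mean $\theta_j$. The variable $\tilde H_j'$ has the same form with symmetric signs. For $|\theta_j|<1$, the likelihood ratio of the two laws of $|D_j|$ is proportional to $\cosh(|D_j|\operatorname{artanh}\theta_j)$, which is nondecreasing in $|D_j|$. For $|\theta_j|=1$, $|D_j|$ takes its largest possible value.

Hence we can construct $H_j^0\le\tilde H_j$ so that $(N,(H_j^0))$ has the law of $(N,(\tilde H_j'))$. The differences $\tilde H_j-H_j^0$ are nonnegative integers with means $d_j^2$. Put $S^0=\sum w_jH_j^0$. Then
\begin{equation}\label{coup}
\begin{gathered}
\Pb(\tilde S\ne S^0)\le\sum_jd_j^2,\\
\Pb(\tilde S-S^0>h)\le\sum_j\E\min\Big\{1,\frac{w_j}{h}(\tilde H_j-H_j^0)\Big\}\le M(h).
\end{gathered}
\end{equation}

The conditional law of $\tilde S'$ given $\D$ depends only on $N$. Let $z_N$ be the least $x$ with $\Pb(\tilde S'>x\mid N)\le\alpha_n$. Given the data, the test rejects with probability $\phi_N(\tilde S)$. Here $\phi_N=0$ to the left of $z_N$, $\phi_N=1$ to the right of $z_N$, and $\E(\phi_N(S^0)\mid N)=\alpha_n$. In particular,
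\begin{equation}\label{unb}
\Pb(\tilde\pi\le\alpha_n\mid N)\ge\alpha_n .
\end{equation}

\medskip
\noindent\emph{Proof of (a).} Choose $L_n\to\infty$ with $L_nR_n<1$. Then $W(h)\le L_n$ implies $M(h)\le R_n$. If $W(h)\le L_n$ for all $h$, then $\sum d_j^2\le R_n$, and the first bound in (\ref{coup}) gives (a). Otherwise choose $h$ with $W(h)=L_n$. Then
\[
0\le\E\big(\phi_N(\tilde S)-\phi_N(S^0)\big)\le M(h)+\Pb(|S^0-z_N|\le h).
\]
The right side tends to zero by (\ref{VW}) and Lemma \ref{lanti}.

\medskip
\noindent\emph{Proof of (b).} By (\ref{unb}), no value of $N$ can cause a loss of power. So it suffices to find convenient values of $N$ that together give a fixed gain.

Let $R_n>\epsilon>0$. There is $h$ with $M(h)>\epsilon$ and $W(h)<1/\epsilon$. Increase $h$ until $M(h)=\epsilon$, and scale the weights so that $h=1$. Then $V(1)\le C_0=\epsilon+1/\epsilon$. For $0<\eta<1$ let $A(\eta)=\{j:w_j>\eta\}$, and let $B(\eta)$ be its complement. We have
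\begin{equation}\label{Aeta}
\sum_{A(\eta)}\lambda_j^2\le C_0\eta^{-2},\qquad \sum_{B(\eta)}w_j^2\lambda_j^2\le C_0,\qquad \sum_{B(\eta)}w_jd_j^2\le\epsilon .
\end{equation}

There is a small $\eta>0$ with the following property. For every array with $\bar w\le\eta$, $\epsilon/2\le M_*\le\epsilon$ and $V_*\le C_0$, and every level $\alpha'$ with $|\alpha'-\alpha|\le\eta$, the power is at least $\alpha'+\eta$. Indeed, otherwise we get a sequence of arrays and levels with $\bar w\to0$ and $\alpha'\to\alpha$, along which the upper limit of the power is at most $\alpha$. If $V_*\to0$ along a subsequence, then (\ref{mom}) shows that the power tends to one there. If $\liminf V_*>0$, we contradict (\ref{pow}) and Lemma \ref{lgauss}. Fix this $\eta$. Since $M(1)=\epsilon$, one of two cases occurs.

\smallskip
\emph{Case 1: $\sum_{B(\eta)}w_jd_j^2\ge\epsilon/2$.} By (\ref{empty}) and (\ref{Aeta}), the event that $N_j\le1$ for all $j\in A(\eta)$ has probability at least $c$. It is independent of the cells in $B(\eta)$, and on it the test coincides with the test based on these cells. Using (\ref{unb}) outside this event, we see that the power is at least $\alpha_n+c\eta$ for large $n$.

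\smallskip
\emph{Case 2: $\sum_{A(\eta)}d_j^2\ge\epsilon/2$.} Fix $\delta\in(0,\eta)$ so small that $3\delta<\min\{\alpha,1-\alpha\}$ and
\begin{equation}\label{delta}
(1-\alpha-3\delta)(\alpha-3\delta)>2C_0\eta^{-2}(3\delta)^{1/2}.
\end{equation}
For $\eta'\le\eta$ put $B=B(\eta')$, and let $Q_0$ be built from the cells of $B$. Let $E$ be the event that the conditional law of $\tilde S_B'$ is at L\'evy distance less than $\delta$ from the law of $Q_0$. By Lemma \ref{lapp} and (\ref{Aeta}), we can fix $\eta'$, independently of $n$, so that $\Pb(E)\ge1/2$. The event $E$ depends only on $(N_k)_{k\in B}$.

For $j\in A(\eta)$, let $E_j$ be the event that $E$ occurs, $N_j=2$, and $N_k\le1$ for all other $k\in A(\eta')$. These events are disjoint. By (\ref{empty}) and (\ref{Aeta}), $\Pb(E_j)\ge c\lambda_j^2$.

Fix a value of $N$ in $E_j$. Then $\tilde S=\pm2w_j+\tilde S_B$, and the sign is $+$ with probability $(1+\theta_j^2)/2$. Put
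\[
\phi_\pm=\E\big(\phi_N(\pm2w_j+\tilde S_B')\mid N\big),\qquad \Delta=\phi_+-\phi_-\ge0 .
\]
Then $\phi_\pm=\alpha_n\pm\Delta/2$. By monotonicity in the cells of $B$, the conditional power is at least $\alpha_n+\theta_j^2\Delta/2$.

We show that $\Delta>\delta$ for large $n$. By the form of $\phi_N$,
\[
\Pb(\tilde S_B'\le z_N-2w_j\mid N)\ge1-\phi_+,\qquad \Pb(\tilde S_B'\ge z_N+2w_j\mid N)\ge\phi_- .
\]
Since $E$ occurs and $w_j>\eta>\delta$, it follows that
\[
\Pb(Q_0\le z_N-w_j)\ge1-\phi_+-\delta,\qquad \Pb(Q_0\ge z_N+w_j)\ge\phi_--\delta .
\]
Hence $\Pb(|Q_0-z_N|<w_j)\le\Delta+2\delta$. Also $\Var\,Q_0\le2C_0$. If $\Delta\le\delta$ and $|\alpha_n-\alpha|\le\delta$, then (\ref{gap}) contradicts (\ref{delta}). (Inequality (\ref{gap}) is trivially true when $B$ is empty.)

So $\Delta>\delta$. With (\ref{unb}) outside the events $E_j$, the power exceeds $\alpha_n$ by at least
\[
\sum_{j\in A(\eta)}c\lambda_j^2\,\theta_j^2\,\delta/2\ge c\delta\epsilon/4 .
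\]

\medskip
\noindent\emph{Proof of (c).} Choose $h$ with $M(h)\to\infty$ and $W(h)\to0$. The probability that some cell with $w_j>h$ contains points of both samples is at most $W(h)/4$. Outside this event, $\tilde H_j=N_j(N_j-1)\ge\tilde H_j'$ for all such cells. Then
\[
h^{-1}(\tilde S-\tilde S')\ge\sum_ju_j(h)(\tilde H_j-\tilde H_j').
\]
By (\ref{VW}) and by (\ref{mom}) for the weights $u_j(h)$, the right side equals $M(h)(1+o_P(1))$.

\medskip
\noindent\emph{Proof of (d).} Let $R_n\le L$. Then $W(h)\le1/(2L)$ implies $M(h)\le L$. If $W(h)\le1/(2L)$ for all $h$, then $\sum\lambda_j^2$ is bounded, and (d) follows from (\ref{empty}). Otherwise choose $h$ with $W(h)=1/(2L)$, so that $M(h)+W(h)\le C$. We prove the stronger statement
\begin{equation}\label{strong}
\liminf_{n\to\infty}\Pb(\tilde S'-\tilde S>h)>0 .
\end{equation}
Scale the weights so that $h=1$. Along a subsequence, one of the following two cases occurs. Indeed, if the first fails for every $\eta$, a diagonal argument gives the second.

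\smallskip
\emph{Case 1: $\sum_{A(\eta)}n^2r_js_j\ge c$ for some fixed $\eta\in(0,1)$.} Let $k_j\ge0$, $j\in A(\eta)$, be integers with sum $k$. Consider the following event. Each cell with $k_j>0$ contains exactly $k_j$ points of each sample, all with $\varepsilon_i=1$. Each cell with $k_j=0$ contains at most one point.

These events are disjoint for different $(k_j)$. On each of them
\[
\tilde S_{A(\eta)}'-\tilde S_{A(\eta)}=4\sum_j w_jk_j^2\ge4\eta k .
\]
A cell with $k_j>0$ contributes the factor $e^{-\lambda_j}(n^2r_js_j/4)^{k_j}(k_j!)^{-2}$ to the probability. The sum $\sum_{A(\eta)}\lambda_j^2$ is bounded, and $\prod k_j!\le k!$. By (\ref{empty}) and the multinomial formula, the total probability is at least
\[
c\,e^{-Ck}(k!)^{-2}\Big(\sum_{A(\eta)}n^2r_js_j/4\Big)^k\ge c(k)>0 .
\]
The remainder $\tilde S_{B(\eta)}'-\tilde S_{B(\eta)}$ is independent of these events and is $O_P(1)$ by (\ref{mom}). A large fixed $k$ gives (\ref{strong}).

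\smallskip
\emph{Case 2: $\sum_Bw_j^2\lambda_j^2\ge c$, where $B=B(\eta_n)$ and $\eta_n\to0$.} By Lemma \ref{lapp} and (\ref{tail}), $\Pb(\tilde S_B'>t\mid\D)\ge c(t)-o_P(1)$ for every $t$. Also $\tilde S_B=O_P(1)$. So $\liminf\Pb(\tilde S_B'-\tilde S_B>t)>0$ for every $t$.

The cells with $\eta_n<w_j\le1$ contribute $O_P(1)$ to $\tilde S'-\tilde S$. By (\ref{empty}), the cells with $w_j>1$ contribute zero with probability at least $c$. The three groups are independent, and (\ref{strong}) follows. \qed

\subsection{Proof of Theorem \ref{th1}}

It suffices to prove (a)--(d) for $\pi,S,S'$, with $\alpha_n=\alpha$. Put $L_n=\kappa_n^{-1/2}$. Then $L_n\to\infty$ and $L_n\le n^{1/8}$. For a given $h$, let $A=\{j:w_j>h\}$ and let $B$ be its complement. Apply the second part of Lemma \ref{lcomp} to $A$ and the first part to $B$. This gives
\begin{equation}\label{near}
|S-\tilde S|+|S'-\tilde S'|=o_P(h)\qquad\text{if } M(h)+W(h)\le L_n .
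\end{equation}
The second part of the lemma also gives
\begin{equation}\label{equal}
\Pb(S=\tilde S,\ S'=\tilde S')\to1\qquad\text{if }\ \sum_j\lambda_j^2\le L_n .
\end{equation}

The proof of (c) carries over. The bound $W(h)/4$ also holds for fixed sample sizes. By Lemma \ref{lcomp} for the weights $u_j(h)$, the truncated sum changes by $o_P(M(h))$.

Statement (d) follows from (\ref{equal}) and (\ref{empty}) when $\sum\lambda_j^2$ is bounded. In the remaining case it follows from (\ref{near}) and (\ref{strong}).

We turn to (a) and (b). If $\pi-\tilde\pi=o_P(1)$, the power of $K_n$ lies, up to $o(1)$, between the Poisson powers at two sequences of levels tending to $\alpha$. Then (a) and (b) follow from their Poisson versions.

If $\sum\lambda_j^2\le L_n$, then $\pi-\tilde\pi=o_P(1)$ by (\ref{equal}) and (\ref{sign}). Otherwise choose $h$ with $M(h)+W(h)=L_n$. If $V(h)\to\infty$, Lemma \ref{lanti} gives $\Pb(|\tilde S'-\tilde S|\le h)\to0$. So again $\pi-\tilde\pi=o_P(1)$, by (\ref{near}) and (\ref{sign}).

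It remains to consider the case of bounded $V(h)$. Then $W(h)$ is bounded and $M(h)\to\infty$. So $\liminf R_n>0$, and only (b) has to be checked. Since $\sum_Ad_j^2\le V(h)$, the part of $M(h)$ coming from $B$ tends to infinity. By (\ref{mom}) and Lemma \ref{lcomp}, with probability tending to one,
\[
S_B>S_B',\qquad S_A=\tilde S_A,\qquad S_A'=\tilde S_A' .
\]
On this event $S'\ge S$ implies $\tilde S_A'>\tilde S_A$. Hence
\[
\pi\le\bar\pi+o_P(1),\qquad\text{where }\ \bar\pi=\Pb(\tilde S_A'>\tilde S_A\mid\D).
\]
The variable $\bar\pi$ does not exceed the Poisson $p$-value for the cells of $A$. So it satisfies (\ref{unb}) at every level. It also vanishes on the event in (\ref{empty}), whose probability is at least $e^{-V(h)/2}\ge c$. Therefore, for every $\alpha'\in(0,\alpha)$,
\[
\liminf\Pb(\pi\le\alpha)\ge\liminf\Pb(\bar\pi\le\alpha')\ge\alpha'+c(1-\alpha').
\]
Letting $\alpha'\uparrow\alpha$ proves (b). \qed

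\subsection{Proofs of Lemma \ref{lrho} and Theorem \ref{th4}}

\begin{proof}[Proof of Lemma \ref{lrho}]
Scale the weights so that $V_*=1$. Since $\sum_{w_j>h}w_jd_j^2\le1/h$, we have
\[
M(h)\ge h^{-1}(\rho_n-h^{-1}),\qquad W(h)\le h^{-2}.
\]
Take $h=2/c$ if $\rho_n\ge c$, and $h=\rho_n^{1/2}$ if $\rho_n\to\infty$. This proves the direct implications.

If $\max w_j\le C\min w_j$, the ratios $u_j(h)/w_j$ differ from one another by a factor of at most $C$. So, for every $h$,
\[
C\rho_n\ge M(h)V(h)^{-1/2}\ge M(h)\big(M(h)+W(h)\big)^{-1/2}.
\]
This gives the converse implications.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $w_j=1$. Here $\sum r_js_j=1/m$, $\sum d_j^2=n^2/m$ and $\sum\lambda_j^2=5n^2/m$. So (\ref{A1}) holds and $R_n\asymp\rho_n\asymp1$.

Put $x=\lim n^2/(2m)=1/(4L)$ and $b=\lim l/n=\gamma^{-1}-1$. Let $\chi$ be the number of unordered pairs of observations that share a cell. Then
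\[
\E\chi\to\mu=x(1+2b+2b^2)=x(\gamma^{-2}+b^2).
\]
Disjoint pairs are independent, and overlapping pairs contribute $O(n^3/m^2)=o(1)$ to $\E\chi(\chi-1)$. So $\E\chi(\chi-1)\le\mu^2+o(1)$. It follows that
\[
\Pb(\chi=0)\le1-\mu+\mu^2/2+o(1),\qquad \Pb(\chi\ge2)\le\mu^2/2+o(1).
\]

If $\chi=0$, then $S=S'=0$ and the test rejects with probability $\alpha$.

If $\chi=1$, the possible values of $S'$ are $2>2a^2>-2a$. The first inequality is strict because $l>n$. The value $2$ has conditional probability $\gamma^2+o(1)>\alpha$. So the test can reject only if both members of the pair are $X$-observations, and then it rejects with probability $\alpha\gamma^{-2}+o(1)$. The probability that such a pair exists is at most $x+o(1)$.

Hence the upper limit of the power is at most
\[
\alpha(1-\mu)+\alpha x\gamma^{-2}+\mu^2=\alpha-\alpha b^2x+x^2(\gamma^{-2}+b^2)^2 .
\]
This is less than $\alpha$ for large $L$.
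\end{proof}

\end{document}
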